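# Zero-error dissimilarity based classifiers of low degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classes of objects are given by a possibly non-metric dissimilarity measure and are separated by a gap. Duin and Pękalska showed that they can be classified without error by a continuous function of the dissimilarities to finitely many prototypes. We show that this function can be a polynomial of degree $O(K\log^2N)$. Here $N$ is the size of a sufficiently dense training set and $K$ measures the violation of the triangle inequality, with $K=1$ for every metric. For problems of bounded dimension we determine the worst-case degree up to a constant factor. If $\Phi$ is the ratio of the diameter to the gap, it is of order $\log\Phi$ for metrics and of order $\sqrt\Phi$ for general measures.

## 1 Introduction

An object can be described by its dissimilarities to a set of prototypes. These numbers are the coordinates of a dissimilarity space, in which linear, quadratic and other polynomial classifiers can be trained [2]. It is natural to ask how complicated such a classifier has to be if it is to make no errors at all.

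Duin and Pękalska [1] considered a continuous measure on objects with finitely many bounded parameters, and two classes with a gap $\delta$ between them. They showed that a zero-error classifier exists, that finitely many prototypes suffice, and that the decision function can be continuous. Their function is a sum of exponentials, made steep enough to imitate the nearest neighbour rule.

Later work has quantified the number of examples needed. Gottlieb, Kontorovich and Nisnevitch [3] did so for nearest neighbour rules without the triangle inequality, and Gottlieb and Ozeri [4] for asymmetric measures. Balcan, Blum and Srebro [5] and, recently, Ashlagi, Livni, Moran and Waknine [6] studied linear combinations of similarities or distances. Their guarantees presuppose that a good linear combination exists, and a gap between the classes does not ensure this.

For polynomials, the best general bound known to us comes from the Chebyshev method, as used by Klivans and Servedio [7] and by Alon [8]. With $N$ prototypes it gives degree $O(\sqrt\Phi\log N)$, where $\Phi$ is the diameter divided by the gap (see section 5). This grows as a power of $1/\delta$, even for a metric. We prove two stronger forms of the theorem of [1].

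First, under the conditions of [1], and under weaker ones, there is a zero-error polynomial of degree $O(K\log^2N)$ that is determined by the training set alone (theorem 4.1). The constant $K$ is always finite, and it equals 1 if the triangle inequality holds. For a metric that is Lipschitz in the object parameters, the power of $1/\delta$ thus drops to $\log^2(1/\delta)$.

Second, if the dimension is bounded in the doubling sense, degree $O(\min\{K\log 2\Phi,\sqrt\Phi\})$ suffices, and the polynomial can be kept uniformly close to the class labels (theorem 6.1). Both the order $\log\Phi$ for metrics and the order $\sqrt\Phi$ for general measures are best possible (theorem 6.2).

So the triangle inequality, which plays no part in the existence of a zero-error classifier, makes an exponential difference to its degree.

## 2 Intuition

Both constructions use differences of dissimilarities. For a metric and two prototypes $p$ and $q$, the function

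$$x\mapsto\frac{D(q,x)-D(p,x)}{D(p,q)}$$

equals $1$ at $p$ and $-1$ at $q$. It stays between these values for all objects, however close $p$ and $q$ are. A polynomial in this function can therefore resolve a fine detail without becoming large elsewhere.

Now let an opponent distribute weight over the objects. We take the heaviest prototype of each class and use their difference to suppress the weight on the side of one of them. After about $\log N$ well chosen steps, one class outweighs the other. No weighting can therefore balance the classes against all polynomials of low degree, and by convexity one such polynomial separates them.

In bounded dimension we can instead search for a prototype near $x$, halving the dissimilarity in each of about $\log\Phi$ rounds. Each round needs a few differences, and only roughly. The task is then to turn the entire search into one polynomial at a constant cost in degree per round.

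## 3 Conditions

Let $X=A\cup B$, with $A$ and $B$ disjoint and non-empty. The label $\ell(x)$ is $1$ on $A$ and $-1$ on $B$. For a finite set $P\subseteq X$ write $D(P,x)=(D(p,x))_{p\in P}\in\mathbb R^P$. A polynomial $F$ on $\mathbb R^P$ has *zero error* if $F(D(P,x))>0$ exactly when $x\in A$. Logarithms are to base 2, and $C$ denotes absolute constants.

**Condition 3.1** $0\le D(x,y)\le\Delta<\infty$ and $D(x,x)=0$ for all $x,y\in X$.

**Condition 3.2** There is a $\delta>0$ such that $D(x,y)\ge\delta$ whenever $\ell(x)\ne\ell(y)$.

These two conditions are assumed throughout, and we put $\Phi=\Delta/\delta$. Symmetry is not required.

**Definition 3.1** The triangle constant is the smallest $K\ge1$ such that, for all $p,q,x\in X$,

$$|D(p,x)-D(q,x)|\le K\max\{D(p,q),D(q,p),\delta\}.$$

We always have $K\le\Phi$. The triangle inequality gives $K=1$, also for asymmetric measures.

The first theorem needs a training set that represents every object.

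**Condition 3.3** There is a finite set $P\subseteq X$, of size $N$, such that each $x\in X$ has a $p\in P$ with $\|D(P,x)-D(P,p)\|_\infty\le\delta/5$.

For this $p$ we have $D(p,x)\le\delta/5$, so $\ell(p)=\ell(x)$. In particular $P$ meets both classes and $N\ge2$. For a metric the condition just says that the balls of radius $\delta/5$ around $P$ cover $X$.

The setting of [1] is included. We read the bounded parameter range of that paper as compact, as its covering argument requires.

**Lemma 3.1** If the objects are parametrised by a subset of a compact metric space $T$, and $D$ is continuous on $T\times T$, then condition 3.3 holds. If $T=[0,1]^n$ and $|D(s,t)-D(s,t')|\le H\|t-t'\|_\infty^a$ with $H,a>0$, one may take $N\le\lceil(5H/\delta)^{1/a}\rceil^n$.

Proof: By uniform continuity, $T$ is a finite union of sets on each of which every function $D(s,\cdot)$ varies by at most $\delta/5$. Choose one object from each set that contains any. In the second case, cubes of side at most $(\delta/5H)^{1/a}$ are such sets. q.e.d.

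The second theorem uses a bound on the dimension in place of condition 3.3. Write $U(p,r)=\{x\in X:D(p,x)\le r\}$.

**Condition 3.4** There is an integer $M$ such that, for all $p\in X$ and $r>0$, the set $U(p,r)$ is covered by sets $U(q_1,r/4),\dots,U(q_M,r/4)$ with $D(p,q_i)\le Mr$ and $D(q_i,p)\le Mr$. The $q_i$ need not be distinct.

For a metric this is the usual doubling condition, up to the value of the constant. It also holds for many non-metric measures.

**Lemma 3.2** If $X\subseteq\mathbb R^n$ and $c_1\|x-y\|^a\le D(x,y)\le c_2\|x-y\|^a$ with $a,c_1,c_2>0$, then condition 3.4 holds with $M$ depending only on $n$, $a$ and $c_2/c_1$.

Proof: The set $U(p,r)$ lies in a Euclidean ball of radius $(r/c_1)^{1/a}$. Let the $q_i$ form a maximal subset of $U(p,r)$ with mutual Euclidean distances greater than $(r/4c_2)^{1/a}$. Comparing volumes bounds their number, and maximality gives the cover. Finally, $D(p,q_i)\le r$ and $D(q_i,p)\le c_2r/c_1$. q.e.d.

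## 4 The existence of a classifier of low degree

In this section condition 3.3 holds. We work in the dissimilarity space $\mathbb R^P$.

**Definition 4.1** The box of $p\in P$ is $Z_p=\{z\in\mathbb R^P:\|z-D(P,p)\|_\infty\le\delta/5\}$.

Every object is represented in a box of its own class, so it suffices to separate the boxes. We start from a standard approximation of a step function (see, for example, [9]). It uses Jackson's theorem: a function on $[-1,1]$ with Lipschitz constant $\lambda$ is uniformly within $C\lambda/k$ of a polynomial of degree at most $k$.

**Lemma 4.1** For $b\ge1$ and $0<\eta<1/2$ there is a polynomial $S$ of degree at most $Cb\log(1/\eta)$ such that $0\le S\le1$ on $[-b,b]$, $S\le\eta$ on $[-b,2/5]$, and $S\ge1-\eta$ on $[3/5,b]$.

Proof: Let $h$ equal $1/6$ up to $2/5$, equal $5/6$ from $3/5$ on, and be linear in between. Jackson's theorem gives a polynomial $u$ of degree at most $Cb$ with $|u-h|\le1/6$ on $[-b,b]$. Then $u\in[0,1]$ on this interval, and $u\le1/3$ and $u\ge2/3$ on the two subintervals respectively. Put

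$$S=\sum_{k/2<i\le k}\binom ki u^i(1-u)^{k-i},\qquad k=\lceil18\ln(1/\eta)\rceil .$$

By Hoeffding's inequality both errors are at most $e^{-k/18}\le\eta$. q.e.d.

Two prototypes of different classes give two polynomials, which we call filters. Each filter passes the box of its own prototype, and no box passes both.

**Lemma 4.2** There are polynomials $G_{pq}$ of degree at most $CK\log N$, one for each ordered pair $p,q\in P$ with $\ell(p)\ne\ell(q)$, such that

1. $0\le G_{pq}\le1$ on every box;
2. $G_{pq}\ge7/8$ on $Z_p$;
3. for every $v\in P$, at least one of $G_{pq}$ and $G_{qp}$ is at most $N^{-3}$ on all of $Z_v$.

Proof: Put

$$g_{pq}(z)=\frac{2(z_q-z_p)+D(p,q)-D(q,p)}{D(p,q)+D(q,p)}.$$

Then $g_{qp}=-g_{pq}$, and $g_{pq}=1$ at the centre of $Z_p$. The denominator is at least $2\delta$, so on any box $g_{pq}$ differs by at most $2/5$ from its value at the centre. At the centres $|g_{pq}|\le2K+1$, by definition 3.1. Hence $|g_{pq}|\le4K$ on all boxes, and $g_{pq}\ge3/5$ on $Z_p$.

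One of $g_{pq}$ and $g_{qp}$ is non-positive at the centre of $Z_v$, and is thus at most $2/5$ on $Z_v$. Take $G_{pq}=S\circ g_{pq}$, with $b=4K$ and $\eta=N^{-3}\le1/8$ in lemma 4.1. q.e.d.

**Definition 4.2** A weighting is a finitely supported probability distribution $\nu$ on the pairs $(v,z)$ with $v\in P$ and $z\in Z_v$.

Let $s=\lceil5\log N\rceil$, and let $\mathcal Q$ be the finite set of products of at most $s$ filters, including the empty product 1. Some member of $\mathcal Q$ puts any given weighting out of balance.

**Lemma 4.3** For every weighting $\nu$ there is a $Q\in\mathcal Q$ with

$$\Big|\sum_{(v,z)}\nu(v,z)\,\ell(v)\,Q(z)\Big|\ge\gamma,\qquad\text{where }\gamma=N^{-2}(2N)^{-s}.$$

Proof: Put $\alpha=1/\log N$, so that $0<\alpha\le1$ and $N^\alpha=2$. For a product $Q$ of filters define

$$w_v(Q)=\sum_z\nu(v,z)Q(z),\qquad W(Q)=\max_{v\in P}w_v(Q),\qquad V(Q)=\frac{\sum_{v\in P}w_v(Q)^\alpha}{W(Q)^\alpha}.$$

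The weights $w_v(Q)$ are non-negative, and $1\le V(Q)\le N$ whenever $W(Q)>0$. We start with $Q=1$, for which $W(Q)\ge1/N$, and repeat the following step.

Let $p$ be a prototype of largest weight, and let $q$ have the largest weight in the other class. If $w_q(Q)\le W(Q)/N$, we stop. In that case

$$\ell(p)\sum_v\ell(v)w_v(Q)\ge W(Q)-(N-1)\frac{W(Q)}N=\frac{W(Q)}N.\tag{1}$$

Otherwise consider $Q'=QG_{pq}$ and $Q''=QG_{qp}$. By properties 1 and 3 of lemma 4.2,

$$\sum_vw_v(Q')^\alpha+\sum_vw_v(Q'')^\alpha\le(1+N^{-3\alpha})\sum_vw_v(Q)^\alpha=\frac98\sum_vw_v(Q)^\alpha.\tag{2}$$

By property 2, $W(Q')\ge\frac78W(Q)$ and $W(Q'')\ge\frac78W(Q)/N$. Therefore

$$W(Q')^\alpha+W(Q'')^\alpha\ge\frac78\Big(1+\frac12\Big)W(Q)^\alpha=\frac{21}{16}W(Q)^\alpha.\tag{3}$$

The quotient of the left sides of (2) and (3) is a weighted mean of $V(Q')$ and $V(Q'')$. So one of these two values is at most $\frac67V(Q)$. We replace $Q$ by the corresponding product, which reduces $W$ by a factor of at most $2N$.

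Since $V$ stays in $[1,N]$, there are at most $\log N/\log(7/6)\le s$ replacements. When we stop, $W(Q)\ge N^{-1}(2N)^{-s}$, and (1) proves the lemma. q.e.d.

The first main result follows by convexity.

**Theorem 4.1** Under conditions 3.1–3.3 there is a zero-error polynomial $F$ in the dissimilarities to $P$ with

$$\deg F\le CK\log^2N .$$

It satisfies $\ell(p)F(z)>0$ for all $p\in P$ and $z\in Z_p$. It is determined by $\delta$, the labels of $P$, and the dissimilarities within $P$.

Proof: Let $E\subset\mathbb R^{\mathcal Q}$ be the closed convex hull of the vectors $(\ell(v)Q(z))_{Q\in\mathcal Q}$ with $v\in P$ and $z\in Z_v$. A finite convex combination of these vectors corresponds to a weighting. By lemma 4.3, every point of $E$ therefore has Euclidean norm at least $\gamma$.

Let $a$ be the point of $E$ nearest to the origin. Then $\langle a,e\rangle\ge\|a\|^2\ge\gamma^2$ for all $e\in E$. Hence $F=\sum_{Q\in\mathcal Q}a_QQ$ satisfies $\ell(v)F(z)\ge\gamma^2$ on every box $Z_v$, and so has zero error. Its degree is at most $s\cdot CK\log N$.

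Definition 3.1 was used only for $p,q,x\in P$. We may therefore use the triangle constant of $P$, which is at most $K$, and the construction then involves only the stated data. q.e.d.

For finite metric spaces we obtain exact interpolation, whatever the ratios between the distances.

**Corollary 4.1** Every real function on a metric space of $N\ge2$ points is a polynomial of degree at most $C\log^2N$ in the functions $D(p,\cdot)$.

Proof: Otherwise some non-zero $\mu:X\to\mathbb R$ is orthogonal to all these polynomials. It is orthogonal to the constants, so $A=\{\mu>0\}$ and $B=\{\mu\le0\}$ are both non-empty. Apply theorem 4.1 with $P=X$, $K=1$, and $\delta$ the smallest positive distance. It gives $\sum_x\mu(x)F(D(P,x))>0$, a contradiction. q.e.d.

## 5 Remarks

The Chebyshev bound mentioned in the introduction is obtained as follows. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $R(t)=T_k(1+(\delta-t)/\Delta)^2$. Then $R\le1$ on $[\delta,\Delta]$, while $R>N$ on $[0,\delta/5]$ for some $k=O(\sqrt\Phi\log N)$. So $\sum_p\ell(p)R(D(p,x))$ has zero error. Theorem 4.1 replaces the factor $\sqrt\Phi$ by $K\log N$, and one may of course use the smaller of the two bounds. For a metric that is Lipschitz in a fixed number of parameters, lemma 3.1 turns them into $O(\delta^{-1/2}\log(1/\delta))$ and $O(\log^2(1/\delta))$ respectively.

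The classifier is correct on entire boxes, so it tolerates measurement errors. If condition 3.3 holds with $\delta/10$ in place of $\delta/5$, each dissimilarity of a test object may be off by $\delta/10$.

For a metric, the observation in section 2 says that the vectors $D(P,p)$ form an antipodal set. By the theorem of Danzer and Grünbaum [10], such a set has affine dimension at least $\log N$. That result concerns polynomials of degree one. Corollary 4.1 bounds the degree at which the polynomials fill all $N$ dimensions.

Isolating one member of a finite family by repeated halving is a known idea. Aaronson and Drucker [11] combine it with a minimax argument in their majority-certificates lemma, and Wigderson and Yehudayoff [12] use it for partial identification. In our setting a filter only reduces weights, so a suppressed box may become dominant again later. The quantity $V$, with its small exponent $\alpha$, accounts for this.

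Theorem 4.1 fixes the sign of $F$, but its magnitude may vary greatly between objects. The next section also controls the magnitude.

## 6 The decision function in bounded dimension

We use a coarse-to-fine search of the kind found in the navigating nets of Krauthgamer and Lee [13]. Approximating each of its comparisons separately, accurately enough for a union bound, would cost an extra logarithmic factor. We avoid this by truncating a single Fourier expansion. Related ways of saving such a factor occur in the multivariate Jackson theorem of Newman and Shapiro [14] and in the work on robust polynomials of Buhrman, Newman, Röhrig and de Wolf [15] and Sherstov [16]. We need a version for adaptive questions with real answers.

**Definition 6.1** Let $\mathcal F$ be a finite set of functions $X\to[-1,1]$, and let $\tau_1,\dots,\tau_m\in(0,1]$. A search asks $m$ questions. Question $t$ is a function $f_t\in\mathcal F$, chosen on the basis of the earlier answers, and its answer is a number $b_t\in[0,\pi]$. At the end the search outputs $1$ or $-1$. The questions and the output are Borel functions of the answers. The search is *correct* if, for every $x\in X$, it outputs $\ell(x)$ whenever $|b_t-\arccos f_t(x)|\le\tau_t$ for all $t$. Its *cost* is $\sigma=\sum_t1/\tau_t$.

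A correct search yields a polynomial whose degree is proportional to its cost.

**Lemma 6.1** Given a correct search and $0<\varepsilon<1$, there is a polynomial $F$ on $\mathbb R^{\mathcal F}$ of degree at most $2\lceil\pi\sigma/\varepsilon\rceil$ such that

$$1-\varepsilon\le\ell(x)\,F\big((f(x))_{f\in\mathcal F}\big)\le1\qquad\text{for all }x\in X.$$

Proof:

1. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, represented by $(-\pi,\pi]$ and carrying the uniform probability measure. Let $\psi_t(u)$ be proportional to $\cos(\pi u/2\tau_t)$ for $|u|\le\tau_t$ and zero elsewhere, scaled so that $\|\psi_t\|_2=1$. Then $\|\psi_t'\|_2=\pi/2\tau_t$, so its Fourier coefficients satisfy
$$\sum_{j\in\mathbb Z}|\hat\psi_t(j)|^2=1,\qquad\sum_{j\in\mathbb Z}j^2|\hat\psi_t(j)|^2=\Big(\frac\pi{2\tau_t}\Big)^2.\tag{4}$$
In particular its Fourier series converges absolutely.

2. For $a\in\mathbb T^m$, run the search with the answers $b_t=|a_t|$. Let $f_1,\dots,f_m$ be the resulting questions and $\omega(a)$ the output. Note that $f_t$ depends only on $a_1,\dots,a_{t-1}$. For $\theta\in\mathbb T^{\mathcal F}$ put
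$$\Psi_\theta(a)=\prod_{t=1}^m\psi_t(a_t-\theta_{f_t})=\sum_{j\in\mathbb Z^m}c_j\,e_{j,\theta}(a),$$
where $c_j=\prod_t\hat\psi_t(j_t)$ and $e_{j,\theta}(a)=\exp\big(i\sum_tj_t(a_t-\theta_{f_t})\big)$.

3. For fixed $\theta$ the functions $e_{j,\theta}$ are orthonormal, although the questions are adaptive. Indeed, let $t$ be the last index at which $j$ and $j'$ differ. Then $e_{j,\theta}\overline{e_{j',\theta}}$ is $\exp(i(j_t-j_t')a_t)$ times a function of $a_1,\dots,a_{t-1}$, and its integral over $a_t$ vanishes. It follows that $\|\Psi_\theta\|_2=1$.

4. Let $k=\lceil\pi\sigma/\varepsilon\rceil$, and let $\Psi^k_\theta$ be the part of the sum with $\|j\|_1\le k$. Then $\|\Psi^k_\theta\|_2\le1$. By step 3, Minkowski's inequality and (4),
$$\|\Psi_\theta-\Psi^k_\theta\|_2\le\frac1k\Big(\sum_j\|j\|_1^2|c_j|^2\Big)^{1/2}\le\frac1k\sum_t\frac\pi{2\tau_t}\le\frac\varepsilon2.$$

5. Define $H(\theta)=\int\omega(a)|\Psi^k_\theta(a)|^2\,da$. This function is real, $|H|\le1$, and it is a linear combination of the functions $e^{i\langle v,\theta\rangle}$ with $v\in\mathbb Z^{\mathcal F}$ and $\|v\|_1\le2k$. By step 4 and the Cauchy–Schwarz inequality,
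$$\Big|H(\theta)-\int\omega(a)|\Psi_\theta(a)|^2\,da\Big|\le\varepsilon.\tag{5}$$

6. Suppose that $\cos\theta_f=f(x)$ for all $f\in\mathcal F$, so that $|\theta_f|=\arccos f(x)$. If $\Psi_\theta(a)\ne0$, then each $a_t$ is within $\tau_t$ of $\theta_{f_t}$ on the circle, and so $|a_t|$ is within $\tau_t$ of $\arccos f_t(x)$. Correctness of the search gives $\omega(a)=\ell(x)$. The integral in (5) therefore equals $\ell(x)$, and $1-\varepsilon\le\ell(x)H(\theta)\le1$.

7. Average $H$ over all changes of sign of the coordinates of $\theta$. This preserves the inequalities of step 6. It replaces $e^{i\langle v,\theta\rangle}$ by $\prod_f\cos(v_f\theta_f)=\prod_fT_{|v_f|}(\cos\theta_f)$. The average is thus a real polynomial $F$ of degree at most $2k$ in the variables $\cos\theta_f$.

q.e.d.

It remains to find a search of low cost.

**Theorem 6.1** Assume conditions 3.1, 3.2 and 3.4, and let $0<\varepsilon<1$. There are a finite set $P\subseteq X$ and a polynomial $F$ such that $1-\varepsilon\le\ell(x)F(D(P,x))\le1$ for all $x\in X$, and

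$$\deg F\le\frac{CM^2}\varepsilon\sum_{j=0}^{\lfloor\log\Phi\rfloor}\min\{K,2^{j/2}\}\le\frac{CM^2}\varepsilon\min\{K\log2\Phi,\;4\sqrt\Phi\}.$$

Proof: Put $J=\lfloor\log\Phi\rfloor$ and $r_j=2^{-j}\Delta$, so that $r_J\ge\delta>r_{J+1}$. Fix any object $p_0$. In rounds $j=0,\dots,J$ the search selects objects $p_1,\dots,p_{J+1}$. We show that $D(p_j,x)\le r_j$ for all $j$ if the answers are within their tolerances for $x$. This is true for $j=0$.

In round $j$ write $p=p_j$ and $r=r_j$. Let $q_1,\dots,q_M$ be the centres of a cover as in condition 3.4, chosen once for each pair $(p,r)$. By induction, $D(q_i,x)\le r/4$ for some $i$. We ask one question for each $q_i$, in one of two ways.

1. If $K\le2^{j/2}$, we ask for
$$f=\frac{D(q_i,\cdot)-D(p,\cdot)}{KMr}\qquad\text{with tolerance }\frac1{8KM}.$$
As $r\ge\delta$, definition 3.1 gives $|f|\le1$ on all of $X$. For an answer $b$, the estimate $KMr\cos b$ is within $r/8$ of $D(q_i,x)-D(p,x)$. Let $p_{j+1}$ be the first $q_i$ with the smallest estimate. Then $D(p_{j+1},x)\le r/4+2\cdot r/8=r/2$.

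2. If $K>2^{j/2}$, we ask for
$$f=1-\frac{2D(q_i,\cdot)}\Delta\qquad\text{with tolerance }\frac{2^{-j/2}}5.$$
Again $|f|\le1$, and $\sqrt{D(q_i,x)}=\sqrt\Delta\,\sin(\frac12\arccos f(x))$. For an answer $b$, the estimate $\sqrt\Delta\sin(b/2)$ is therefore within $\sqrt r/10$ of $\sqrt{D(q_i,x)}$. Let $p_{j+1}$ be the first $q_i$ with the smallest estimate. Then $D(p_{j+1},x)\le(\frac12+\frac15)^2r<r/2$.

The search outputs $\ell(p_{J+1})$. This equals $\ell(x)$, because $D(p_{J+1},x)<\delta$. Round $j$ costs at most $8M^2\min\{K,2^{j/2}\}$.

Over all possible answers, at most $1+M+\dots+M^{J+1}$ objects occur. Let $P$ be the set of these objects. There are finitely many possible questions, and each is an affine function of $D(P,\cdot)$. Lemma 6.1 now gives the result. q.e.d.

A single family of examples shows that both orders of growth are necessary, even if only the sign of $F$ is prescribed and all objects may serve as prototypes. The argument is a form of the parity bound of Minsky and Papert [17].

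**Theorem 6.2** For all integers $L\ge2$ and $m\ge1$ there is a problem with one object parameter and a symmetric measure that satisfies conditions 3.1–3.4 with

$$N=L^m,\qquad\Phi=(2L)^{2m},\qquad K\le2L,\qquad M\le C,$$

and for which every zero-error polynomial has degree at least $m(L-1)/2$. For $L=2$ the measure is a metric.

Proof:

1. Let $X=\{0,\dots,L-1\}^m$, with
$$D(x,y)=\sum_{j=0}^{m-1}(2L)^{2j}(x_j-y_j)^2,\qquad\ell(x)=(-1)^{x_0+\dots+x_{m-1}}.$$
Conditions 3.1–3.3 hold with $\delta=1$, $\Delta=(2L)^{2m}$ and $P=X$. For $L=2$ this is a weighted Hamming metric.

2. The coordinates are integers, so
$$|(p_j-x_j)^2-(q_j-x_j)^2|=|p_j-q_j|\,|p_j+q_j-2x_j|\le2L(p_j-q_j)^2.$$
Hence $K\le2L$.

3. Parametrise $X$ by $t(x)=\sum_j(2L)^jx_j$. For $x\ne y$ let $j$ be the last index at which they differ, and put $u=(2L)^j|x_j-y_j|$. Bounding the earlier terms by geometric series gives $u/2\le|t(x)-t(y)|\le3u/2$ and $u^2\le D(x,y)\le5u^2/4$. Thus
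$$\tfrac49|t(x)-t(y)|^2\le D(x,y)\le5|t(x)-t(y)|^2,$$
and lemma 3.2 gives condition 3.4 with an absolute constant $M$.

4. Put $\mu(x)=\prod_j(-1)^{x_j}\binom{L-1}{x_j}$. Summation against $\mu$ takes a finite difference of order $L-1$ in each coordinate. It therefore annihilates every monomial of degree less than $m(L-1)$, since such a monomial has some exponent less than $L-1$.

5. If $F$ has zero error, then $\sum_x\mu(x)F(D(P,x))>0$, because $\mu$ has the sign of $\ell$. But $F(D(P,x))$ is a polynomial in $x$ of degree at most $2\deg F$. So $2\deg F\ge m(L-1)$.

q.e.d.

With $L=2$ we obtain metrics that need degree at least $\frac18\log\Phi=\frac12\log N$. With $m=1$ we obtain non-metric measures that need degree at least $\frac18\sqrt\Phi=\frac14N$. In terms of $\Phi$, both match theorem 6.1. For general $L$ and $m$, with $K_0=2L$ as the bound on the triangle constant, the degree is at least $K_0\log\Phi/(16\log K_0)$ and at least $K_0\log N/(8\log K_0)$. So the factor $K$ cannot be replaced by a smaller power of $K$ in either theorem 4.1 or theorem 6.1.

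## 7 Discussion

In the setting of Duin and Pękalska, a polynomial classifier in the dissimilarity space is enough for zero error, and its degree is controlled by the extent to which the measure violates the triangle inequality. A bounded violation costs only a constant factor in our bounds. An unrestricted one can raise the required degree from polylogarithmic to linear in the number of prototypes. For theorem 4.1 the relevant constant can be read from the dissimilarity matrix of the training set.

For bounded $M$, the worst-case degree is now known up to a constant factor, both for metrics and for general measures. Without a bound on the dimension, the worst case for metrics lies between the orders $\log N$ and $\log^2N$, and we have not closed this gap. The results concern the degree only. The polynomials may have many terms, and no efficient training procedure is claimed.
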